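# When Is the Information Matrix Ridge Prior a g-Prior? Two Phase Transitions in Binary Regression with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The Information Matrix Ridge (IMR) prior of Gupta and Ibrahim extends Zellner's g-prior to generalized linear models with many covariates. We ask for how many covariates it still resembles a g-prior. We consider logit and probit regression without an intercept, with prior location zero and fixed hyperparameters. The $n$ covariate vectors are independent, centered and Gaussian in $\mathbb R^p$, with covariance eigenvalues bounded away from zero and infinity. In this setting there is a sharp threshold $p^*=Kn^{2/3}/\log n$, with $K$ explicit. The total variation distance between the IMR prior and the corresponding g-prior tends to zero below the threshold and to one above it, where the mass jumps from a shrinking neighborhood of the origin to distance $n^{1/3+o(1)}$. A second transition occurs at an explicit value of $p/n$. Beyond it, the prior drives a fixed fraction of the success probabilities to zero or one and leaves the rest nondegenerate. We also determine the log normalizing constant, for every $p$, to within $n^{2/3}\log^3n$. For $p$ a constant multiple above $p^*$ and a range of weak signals, the two priors give asymptotically identical posteriors but Bayes factors that diverge in opposite directions.

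**Keywords:** Bayes factor; Fisher information; g-prior; Normalizing constant; Phase transition

## 1 Introduction

When a regression model has many covariates, its prior has to be built by a rule, and it can be hard to know what beliefs the rule expresses. For generalized linear models, a natural rule is to imitate the g-prior of Zellner (1986), with the Fisher information $I(\beta)$ in the role of $X'X$. Most proposals evaluate $I(\beta)$ at a single point and so obtain a Gaussian prior (Sabanés Bové and Held (2011), Li and Clyde (2018)). Gupta and Ibrahim (2009) let the information vary with $\beta$, and add a ridge to allow $p>n$. With location zero, their Information Matrix Ridge (IMR) prior is

$$\pi_{IMR}(\beta)\propto|I(\beta)+\lambda I_p|^{1/2}\exp\Big\{-\frac1{2c_0}\beta'(I(\beta)+\lambda I_p)\beta\Big\}.\tag{1.1}$$

Freezing the information at the origin gives the ridge g-prior

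$$\pi_g=N_p\big(0,\;c_0\{I(0)+\lambda I_p\}^{-1}\big).\tag{1.2}$$

The two coincide in the Gaussian linear model, which is why (1.1) is regarded as a generalized g-prior. For binary data one would like to know (i) for which $p$ the two priors are close; (ii) where the IMR prior puts its mass when they are not; (iii) how large its normalizing constant is; and (iv) whether the difference affects inference.

Little is known about these questions. Gupta and Ibrahim (2009) study tails and moment generating functions for fixed $n$ and $p$, compare the priors numerically, and name the marginal likelihood as an obstacle to further use. The closest quantitative results concern Jeffreys' prior. Ibrahim and Laud (1991) proved that it is proper in binomial regression. Dowty (2014) placed its normalizing constant, for generic logistic designs, between $\pi^p\binom np^{1/2}$ and $\pi^p\binom np$. Our upper bounds use the same Cauchy–Binet expansion as these two papers.

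There is also a precise theory of Laplace approximation in growing dimension. It requires $p^2\ll n$ for Gaussian approximation in general (Katsevich (2023)), and gives higher-order expansions beyond that range (Katsevich and Katsevich (2026)). The exponent $2/3$ appears in the work of Portnoy (1988) on likelihood ratios. These analyses are local to a dominant mode. The transition found here is not local: it occurs while the Gaussian approximation near the origin is still accurate. Its source is that $\beta'I(\beta)\beta$ is a Wald statistic, which decays for large $\beta$ in binary regression (Hauck and Donner (1977)).

We answer (i)–(iii), and (iv) near the first transition, for logit and probit models with well-conditioned Gaussian covariates, no intercept, and fixed $c_0$ and $\lambda$. Section 2 gives the setting, and Sections 3–5 give the results. All proofs are in the Appendix.

## 2 IMR Priors for Binary Regression

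Let $P(y_i=1)=F(\eta_i)$, where $\eta_i=x_i'\beta$ and $F$ is the logistic or the standard normal distribution function. Let $X$ be the $n\times p$ matrix with rows $x_i'$, and put

$$w(t)=\frac{F'(t)^2}{F(t)\{1-F(t)\}},\qquad\psi(t)=\frac{t^2w(t)}{2c_0},\qquad\tau=\frac\lambda{2c_0}.$$

Then $I(\beta)=\sum_iw(\eta_i)x_ix_i'$. For both links $w$ is even, smooth and positive, and $w$, $w'$, $w''$ are $O(e^{-|t|})$. With $M(\beta)=I(\beta)+\lambda I_p$, write $\pi_{IMR}=f/Z$, where

$$f(\beta)=(2\pi c_0)^{-p/2}|M(\beta)|^{1/2}\exp\Big\{-\sum_{i=1}^n\psi(\eta_i)-\tau\|\beta\|^2\Big\},\qquad Z=\int f(\beta)\,d\beta.\tag{2.1}$$

The scaling is such that $Z=1$ when $w$ is constant.

**Assumptions.** The hyperparameters $c_0,\lambda>0$ are fixed, $p=p_n\ge1$, and $n\to\infty$. The $x_i$ are independent $N_p(0,\Sigma)$. The largest eigenvalue of $\Sigma=\Sigma_n$ is $1$, and the smallest is at least a fixed $\sigma_0^2>0$.

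These assumptions are in force throughout, except in Theorem 2(i). The value $1$ is only a normalization: if the largest eigenvalue is $\sigma^2$, apply the results to $X/\sigma$, $\sigma\beta$ and $\lambda/\sigma^2$. Limits are in probability. Statements about $\beta$ refer to drawing $X$ and then $\beta\sim\pi_{IMR}$. We abbreviate "with probability tending to one" to w.h.p., and write $\|\beta\|_\Sigma=(\beta'\Sigma\beta)^{1/2}$.

The link enters the results through the constants

$$A=\frac1{\sqrt{2\pi}}\int\{1-e^{-\psi(t)}\}\,dt,\qquad\rho=\frac1{\sqrt{2\pi c_0}}\int w(t)^{1/2}e^{-\psi(t)}\,dt,\qquad\kappa_0=\frac\rho{1+\rho},$$

and through the probability density $h(t)=w(t)^{1/2}e^{-\psi(t)}/(\rho\sqrt{2\pi c_0})$. This density is (1.1) for a single observation and no ridge. For the logit link with $c_0=1$, we have $A\approx0.61$, $\rho\approx1.12$ and $\kappa_0\approx0.53$.

## 3 The Threshold for Gaussian Behavior

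At a large distance $r$ from the origin, only a fraction of order $1/r$ of the linear predictors are moderate, and only these contribute to $\sum\psi(\eta_i)$. The average of $\exp\{-\sum\psi(\eta_i)\}$ is then about $e^{-An/r}$. Together with the ridge, this makes the least cost of a distant point

$$H_n=\min_{r>0}\Big\{\frac{An}r+\tau r^2\Big\}=\frac32(An)^{2/3}\Big(\frac\lambda{c_0}\Big)^{1/3},\qquad\text{attained at }\ r_n=\Big(\frac{Ac_0n}\lambda\Big)^{1/3}.$$

Against this cost, the volume available at distance $r_n$ contributes about $n^{p/3}$. The two balance at

$$p^*=\frac{3H_n}{\log n}=\frac92\Big(\frac\lambda{c_0}\Big)^{1/3}\frac{(An)^{2/3}}{\log n}.\tag{3.1}$$

The first theorem shows that this balance is exact.

**Theorem 1.** *Fix $\epsilon>0$.*

*(i) If $p\le(1-\epsilon)p^*$, then $d_{TV}(\pi_{IMR},\pi_g)\to0$.*

*(ii) If $p\ge(1+\epsilon)p^*$, then $d_{TV}(\pi_{IMR},\pi_g)\to1$.*

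*(iii) If $p/p^*\to\alpha\in(0,\infty)$, then $(\log Z)/H_n\to(\alpha-1)_+$. If $\alpha>1$, then also $\|\beta\|/r_n\to1$ and $\|\beta\|_\Sigma/r_n\to1$.*

Just below the threshold, $\|\beta\|$ is of order $\sqrt{p/n}=n^{-1/6+o(1)}$. Just above it, $\|\beta\|$ is of order $n^{1/3}$. Apart from its largest eigenvalue, $\Sigma$ plays no part in (3.1), but it does determine where the mass goes.

**Corollary 1.1.** *Suppose $p/p^*\to\alpha\in(1,\infty)$ and the second eigenvalue of $\Sigma$ is bounded away from $1$. If $e$ is a leading unit eigenvector of $\Sigma$, then $\min_\pm\|\beta/r_n\pm e\|\to0$.*

In this case the prior asserts a very large effect along the first principal component.

## 4 The IMR Prior in Higher Dimensions

### 4.1 The normalizing constant

Let $S\subset\{1,\dots,n\}$ index linearly independent rows $X_S$ of $X$, with $S=\emptyset$ allowed. Let $P_S$ be the orthogonal projection onto the null space of $X_S$. Define a law $Q_S$ for $\beta$, with density $q_S$, by taking

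$$\eta_i\sim h\quad(i\in S),\qquad P_S\beta\sim N\big(0,(c_0/\lambda)P_S\big),$$

all independently. Thus the observations in $S$ receive the one-observation prior, and only the ridge controls the remaining directions. Put

$$N=\sum_{k=0}^{\min(n,p)}\binom nk\rho^k,\qquad\Delta_n=n^{2/3}\log^3n.$$

**Theorem 2.** *(i) For every matrix $X$, we have $f\le\sum_S\rho^{|S|}q_S$, and hence $Z\le N$.*

*(ii) For the Gaussian design and every sequence $p$, w.h.p. $Z\ge Ne^{-\Delta_n}$.*

**Corollary 2.1.** *If $p\gg n^{2/3}\log^2n$, then $\log Z/\log N\to1$. If $p\ge n$, then $n^{-1}\log Z\to\log(1+\rho)$.*

The leading term depends on neither $\lambda$ nor $\Sigma$.

### 4.2 A second transition

The weights $\rho^{|S|}$ favor sets of size $\kappa_0n$, but no independent set has more than $p$ elements. The prior changes character where this constraint stops binding. Let $\nu$ be the law of $F(T)$ for $T\sim h$.

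**Theorem 3.** *Fix $\epsilon>0$ and suppose $p\ge(1+\epsilon)p^*$.*

*(i) If $p\le(\kappa_0-\epsilon)n$, then w.h.p. $n^{1/3}\log^{-4}n\le\|\beta\|\le n^{1/3}\log^2n$.*

*(ii) If $p\ge(\kappa_0+\epsilon)n$, then $\lambda\|\beta\|^2/\{c_0(p-\kappa_0n)\}\to1$.*

*(iii) If $p/n\to\kappa\in[0,\infty]$ and $\bar\kappa=\min(\kappa,\kappa_0)$, then the empirical distribution of the success probabilities $F(\eta_1),\dots,F(\eta_n)$ converges weakly to*

$$\bar\kappa\,\nu+\frac{1-\bar\kappa}2(\delta_0+\delta_1).$$

For $p>n$, the case for which it was designed, the IMR prior therefore behaves like a spike-and-slab prior on the observations. With the logit link and $c_0=1$, it declares about 47% of the responses to be essentially deterministic, whatever the fixed value of $\lambda$. Table 1 collects the three regimes.

**Table 1.** The IMR prior away from the two transitions.

| Dimension | Size of $\beta$ | Limiting fraction of probabilities at 0 or 1 |
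|---|---|---|
| $p<p^*$ | $\sqrt{p/n}$ | $0$ |
| $p^*<p<\kappa_0n$ | $n^{1/3+o(1)}$ | $1-\lim p/n$ |
| $p>\kappa_0n$ | $\sqrt{c_0(p-\kappa_0n)/\lambda}$ | $1-\kappa_0$ |

## 5 Posterior Distributions and Bayes Factors

The first transition can be invisible in posterior samples and still decide a test. Let $\mathrm{BF}_{IMR}$ and $\mathrm{BF}_g$ be the Bayes factors of the full model against $\beta=0$ under the two priors.

**Theorem 4.** *Suppose $p/p^*\to\alpha\in(0,\infty)$, and $y$ follows the model with a nonrandom coefficient $\beta^*$ satisfying $\|\beta^*\|=o(n^{-1/6})$. Then the total variation distance between the two posteriors tends to zero, and*

$$\log\mathrm{BF}_{IMR}=\log\mathrm{BF}_g-\log Z+o_P(n^{1/3}).$$

*If in addition $\alpha>1$ and $\|\beta^*\|\gg\sqrt{p/n}$, then $\mathrm{BF}_g\to\infty$ and $\mathrm{BF}_{IMR}\to0$.*

The two conditions on $\beta^*$ are compatible because $p=o(n^{2/3})$. For such signals the g-prior detects the effect, while the IMR prior gives decisive evidence for a false null hypothesis. It does so because almost all its mass lies in a region that the likelihood excludes.

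## 6 Discussion

In the setting of Section 2, the IMR prior is a g-prior only up to dimension $p^*$. Enlarging $c_0$ to make the prior less informative lowers this threshold, since $A$ decreases with $c_0$. Above the threshold, the factor $Z$ cannot be dropped from a marginal likelihood.

The results are asymptotic. The derivation of (3.1) neglects relative terms of order $\log\log n/\log n$, so it should not be used as a finite-sample cutoff. We have not treated $\lambda=0$, or the posterior when $p$ is proportional to $n$. Nor have we treated models with an intercept. An intercept offers a cheaper way to make every linear predictor large, and we do not expect (3.1) to hold unchanged there.

## Appendix

Below, $b$ and $C$ are positive constants that do not depend on $n$ or $p$ and may change from line to line. We use four standard facts.

**(F1)** The singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)).

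**(F2)** If a set has standard Gaussian measure at least $1/2$, its $t$-neighborhood has measure at least $1-e^{-t^2/2}$ (Ledoux (2001)).

**(F3)** Let $\mu\propto e^{-V}$ on a convex set, with $\nabla^2V\succeq vI_p$, and let $u$ be $L$-Lipschitz there. Then $\int e^{u-\mu(u)}d\mu\le e^{L^2/(2v)}$ (Bobkov and Ledoux (2000), Ledoux (2001)). Applied to $2u$, together with Jensen's inequality, this gives $\int(e^{u-\mu(u)}-1)^2d\mu\le e^{2L^2/v}-1$. So tilting $\mu$ by $e^u$ changes it by $o(1)$ in total variation when $L^2=o(v)$.

**(F4)** Suppose a martingale has increments bounded by $K$ and conditional variances summing to at most $v$. Then it deviates from its mean by $t$ with probability at most $2\exp\{-t^2/(2v+2Kt)\}$ (Freedman (1975)).

Put $\xi=1-e^{-\psi}$ and $a(r)=E\xi(rG)$, where $G\sim N(0,1)$. Since $a(r)=r^{-1}\int\xi(t)\phi(t/r)\,dt$, with $\phi$ the standard normal density, and $\xi(t)\asymp t^2$ near zero,

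$$b\min(r^2,1/r)\le a(r)\le A/r,\qquad ra(r)\to A\quad(r\to\infty).\tag{A.1}$$

For $p=o(n)$, Stirling's formula gives $\log N=p\log(n/p)+O(p)$. In particular,

$$\log N=(\alpha+o(1))H_n\quad\text{if }p/p^*\to\alpha\in(0,\infty).\tag{A.2}$$

### A.1 Proof of Theorem 2

*Part (i).* The Cauchy–Binet formula gives

$$|M(\beta)|=\sum_S\lambda^{p-|S|}|X_SX_S'|\prod_{i\in S}w(\eta_i).$$

The map $\beta\mapsto(X_S\beta,P_S\beta)$ has Jacobian $|X_SX_S'|^{1/2}$, so

$$q_S(\beta)=|X_SX_S'|^{1/2}\prod_{i\in S}h(\eta_i)\,\Big(\frac\lambda{2\pi c_0}\Big)^{(p-|S|)/2}e^{-\tau\|P_S\beta\|^2}.$$

Comparing with (2.1), we obtain the identity

$$f^2=\sum_S\big(\rho^{|S|}q_Se^{-R_S}\big)^2,\qquad R_S=\sum_{j\notin S}\psi(\eta_j)+\tau\|\beta-P_S\beta\|^2\ge0.\tag{A.3}$$

Subadditivity of the square root proves (i).

For the Gaussian design, every set of at most $\min(n,p)$ rows is almost surely independent. Let $\mathbb Q$ be the law of $(X,S,\beta)$ under which $S$ has probability $\rho^{|S|}/N$, independently of $X$, and $\beta\sim Q_S$. Given $S$, it has three properties:

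- The $\eta_i$, $i\in S$, are independent with density $h$.
- $2\tau\|P_S\beta\|^2\sim\chi^2_{p-|S|}$.
- Given also $(X_S,\beta)$, the $\eta_j$, $j\notin S$, are independent $N(0,\|\beta\|_\Sigma^2)$.

By (A.3), every event $\mathcal A$ defined in terms of $(X,\beta)$ satisfies

$$E\int_{\mathcal A}f\,d\beta\le N\,E_{\mathbb Q}\big[1_{\mathcal A}e^{-R_S}\big].\tag{A.4}$$

*Part (ii).* First let $p\le2n^{2/3}$. By (F1), w.h.p. $f(\beta)\ge b^pe^{-Cn\|\beta\|^2}$ for all $\beta$. Hence $\log Z\ge-Cp\log n$, while $\log N\le Cp\log n$, and the claim follows.

Now let $p>2n^{2/3}$ and $d=\lceil n^{2/3}\rceil$. Choose $k\le\min(n,p-d)$ to maximize $N_k=\binom nk\rho^k$. Since $N_{j+1}/N_j\le n\rho$, we have $\log N\le\log N_k+Cd\log n$.

Put $T=4\log n$ and $m=\lceil n^{2/3}\log^{3/2}n\rceil$. For $|S|=k$, let $V_S$ be the set of $\beta$ such that $|\eta_i|\le T$ for all $i\in S$, at most $m$ other indices have $|\eta_j|\le T$, and $R_S\le m$. We show that $\mathbb Q(V_S\mid S)\to1$.

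The first condition fails with probability $O(1/n)$, because $h(t)\le Ce^{-|t|/2}$. Next,

$$E\|\beta\|_\Sigma^{-1}\le CE(\chi_d^2)^{-1/2}\le Cd^{-1/2}.$$

So the expected number of $j\notin S$ with $|\eta_j|\le T$ is at most $CnT/\sqrt d=o(m)$, and $E\sum_{j\notin S}\psi(\eta_j)\le Cn/\sqrt d=o(m)$. Finally, $h$ is symmetric with finite variance, so the mean of an inverse Wishart matrix gives

$$E\|\beta-P_S\beta\|^2=E\,\eta_S'(X_SX_S')^{-1}\eta_S\le\frac{Ck}{p-k-1}=o(m).$$

Markov's inequality gives the assertion. By symmetry among the sets $S$, the average of $Q_S(V_S)$ over $|S|=k$ is therefore at least $1/2$ w.h.p.

If $\beta$ lies in some $V_S$, then at most $k+m$ indices have $|\eta_i|\le T$. Hence $\beta$ lies in at most $\binom{k+m}k\le(n+1)^m$ of these sets. By (A.3), $f\ge\rho^kq_Se^{-m}$ on $V_S$. Thus w.h.p.

$$Z\ge(n+1)^{-m}\sum_{|S|=k}\int_{V_S}f\ge\tfrac12(n+1)^{-m}e^{-m}N_k.$$

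The total loss in the logarithm is $O(n^{2/3}\log^{5/2}n)$, which proves (ii). ∎

Corollary 2.1 follows because $\Delta_n=o(\log N)$ in its range, and $N=(1+\rho)^n$ for $p\ge n$.

### A.2 Upper bounds on the mass of a region

**Lemma 1.** *If $p\le(\kappa_0-\epsilon)n$, there is $\theta\in(0,1)$ such that, for every nonrandom Borel set $D$,*

$$E\int_Df\le CN\exp\Big[-\inf_{\beta\in D}\big\{(n-p)a(\|\beta\|_\Sigma)+\theta\tau\|\beta\|^2\big\}\Big].$$

*If $p=o(n)$, any fixed $\theta\in(0,1)$ may be used.*

*Proof.* In (A.4), integrating out the rows outside $S$ gives a factor at most $\exp\{-(n-p)a(\|\beta\|_\Sigma)\}$. Also,

$$\|\beta-P_S\beta\|^2\ge\theta\|\beta\|^2-\theta\|P_S\beta\|^2,\qquad E\big(e^{\theta\tau\|P_S\beta\|^2}\mid S\big)=(1-\theta)^{-(p-|S|)/2}.$$

It remains to bound $\sum_{k\le p}N_k(1-\theta)^{-(p-k)/2}$. For $k\le p$ we have $N_{k-1}/N_k\le p/\{(n-p)\rho\}$, which is bounded away from $1$, and tends to zero if $p=o(n)$. Choose $\theta$ so that this ratio stays below $\sqrt{1-\theta}$ by a fixed margin. The sum is then at most $CN_p\le CN$. ∎

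**Lemma 2.** *If $p\le n$ and $0\le r\le1$, then $\int_{r\le\|\beta\|\le1}f=O_P(C^pe^{-bnr^2})$.*

*Proof.* W.h.p. $\|X\|\le3\sqrt n$, and then $f\le(Cn)^{p/2}\exp\{-\sum\psi(\eta_i)\}$. By (A.1), this bound has expectation at most $(Cn)^{p/2}e^{-2bn\|\beta\|^2}$ when $\|\beta\|\le1$. Integrate over $\|\beta\|\ge r$ and apply Markov's inequality. ∎

### A.3 The prior near the origin

Let $u=\log(f/\pi_g)$, so that $u(0)=0$.

**Lemma 3.** *If $p=o(n^{2/3})$, then w.h.p., for all $\|\beta\|\le n^{-1/6}$,*

$$\sum_{i:|\eta_i|\le1}x_ix_i'\succeq bnI_p\qquad\text{and}\qquad\|\nabla u(\beta)\|\le Cn^{2/3}\|\beta\|.$$

*Proof.* W.h.p. $\max_i\|x_i\|^2\le n^{2/3}$, and $b\sqrt n\le\|Xv\|\le3\sqrt n$ for all unit vectors $v$.

The set $\{z\in\mathbb R^n:\|z\|_6\le2n^{1/6}\}$ has standard Gaussian measure at least $1-15/64$. Let $\mathcal K$ be its $n^{1/3}$-neighborhood, which is convex and symmetric. By (F2), $P(Xv\notin\mathcal K)\le\exp(-n^{2/3}/2)$ for each unit $v$. The unit sphere has a $1/2$-net of at most $5^p$ points, and twice the convex hull of this net contains the unit ball. By a union bound, w.h.p. every unit $v$ has a decomposition

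$$Xv=z+\tilde z,\qquad\|z\|_6\le4n^{1/6},\quad\|\tilde z\|\le2n^{1/3}.$$

With $r=\|\beta\|\le n^{-1/6}$, we likewise have $\eta=\zeta+\tilde\zeta$, where $\|\zeta\|_6\le4rn^{1/6}$ and $\|\tilde\zeta\|\le2rn^{1/3}$.

The set $J=\{i:|\eta_i|>1\}$ has at most $\|\eta\|^2\le9n^{2/3}$ elements. Hölder's inequality gives

$$\|(Xv)_J\|\le|J|^{1/3}\|z\|_6+\|\tilde z\|=o(\sqrt n).$$

This proves the first assertion, and shows that $M(\beta)\succeq bnI_p$.

Put $\psi_0(t)=\psi(t)-w(0)t^2/(2c_0)$. Since $w$ is even, $|w'(t)|\le C|t|$ and $|\psi_0'(t)|\le C\min(|t|^3,|t|)$. Differentiation gives

$$v'\nabla u=\frac12\sum_i(x_i'v)\,w'(\eta_i)\,x_i'M(\beta)^{-1}x_i-\sum_i(x_i'v)\,\psi_0'(\eta_i).$$

The first sum is at most $Cn^{-1/3}\|Xv\|\|\eta\|\le Cn^{2/3}r$ in absolute value. For the second, use

$$|\psi_0'(\eta_i)|\le C\big\{|\zeta_i|^3+\min(\tilde\zeta_i^2,|\tilde\zeta_i|)\big\}.$$

This bounds it by a constant times

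$$\|Xv\|\|\zeta\|_6^3+\|z\|_\infty\|\tilde\zeta\|^2+\|\tilde z\|\|\tilde\zeta\|\le C(nr^3+n^{5/6}r^2+n^{2/3}r)\le Cn^{2/3}r.\qquad∎$$

### A.4 The mass far from the origin

The second moment calculation below is of the kind used for symmetric perceptrons (Aubin, Perkins, and Zdeborová (2019)). The device of strengthening it by concentration is due to Frieze (1990).

**Lemma 4.** *Suppose $p=n^{2/3+o(1)}$, $r=n^{1/3+o(1)}$, $p=o(n/r)$, and $\limsup An/(rp\log r)<1$. Then for each $\epsilon>0$, w.h.p.*

$$\log Z\ge(1-\epsilon)p\log r-(1+\epsilon)(An/r+\tau r^2).$$

*Proof.* Fix $\delta>0$ so small that eventually $An/\{(1-\delta)r\}\le(1-2\delta)p\log r$. Constants may depend on $\delta$. Let $e$ be a leading unit eigenvector of $\Sigma$, and let $D$ be the Euclidean ball with center $re$ and radius $\delta r$. On $D$, both $\|\beta\|$ and $\|\beta\|_\Sigma$ lie between $(1-\delta)r$ and $(1+\delta)r$. Put

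$$W(\beta)=\prod_{i=1}^n\frac{e^{-\psi(x_i'\beta)}}{1-a(\|\beta\|_\Sigma)},\qquad Y=\frac1{\operatorname{vol}D}\int_DW(\beta)\,d\beta,$$

so that $EY=1$.

*Step 1: the second moment.* For $\beta_1,\beta_2\in D$, let $\sqrt{1-s^2}$ be the absolute correlation of $x_1'\beta_1$ and $x_1'\beta_2$. Their joint density is at most $C/(r^2s)$, and $0\le\xi\le1$. Therefore

$$EW(\beta_1)W(\beta_2)\le\exp\big\{(1+o(1))\,nE\,\xi(x_1'\beta_1)\xi(x_1'\beta_2)\big\}\le\exp\Big[(1+o(1))\min\Big\{\frac{An}{(1-\delta)r},\frac{Cn}{r^2s}\Big\}\Big].$$

Since $s\|\beta_2\|_\Sigma=\min_t\|\beta_2-t\beta_1\|_\Sigma$, the inequality $s\le v$ puts $\beta_2$ within distance $Cvr$ of the line $\mathbb R\beta_1$. Comparing the volume of this cylinder with that of $D$, such $\beta_2$ make up a fraction at most $(C_1v)^{p-1}$ of $D$. Choose $s_0$ with $\log(C_1s_0)=-1$, and split $EY^2$ into three ranges.

- The range $s\ge s_0$ contributes at most $\exp(Cn/r^2)$.
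- The range $r^{\delta-1}\le s<s_0$ contributes at most $\exp\{-(p-1)+Cnr^{-1-\delta}\}\le1$.
- The range $s<r^{\delta-1}$ contributes at most $(C_1r^{\delta-1})^{p-1}\exp\{(1-2\delta+o(1))p\log r\}\le1$.

Thus $EY^2\le\exp(n^{1/3+o(1)})$. The Paley–Zygmund inequality gives $P(Y\ge1/2)\ge\exp(-n^{1/3+o(1)})$.

*Step 2: concentration.* Let $Y_i$ be $Y$ with the $i$-th factor of $W$ deleted, and put $L_i=\log(Y/Y_i)$. The ratio $Y/Y_i$ is the average of the $i$-th factor under a probability measure $\langle\cdot\rangle_i$ on $D$ that does not depend on $x_i$. Since $\psi$ is bounded,

$$|L_i|\le C,\qquad|L_i|\le C\langle\xi(x_i'\beta)\rangle_i+C/r.$$

Hence $E(L_i^2\mid x_j,\ j\ne i)\le C/r$. The $i$-th increment of the Doob martingale of $\log Y$ is

$$E(L_i\mid x_1,\dots,x_i)-E(L_i\mid x_1,\dots,x_{i-1}).$$

These increments are bounded, and their conditional variances sum to at most $Cn/r$. By (F4),

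$$P\big(|\log Y-E\log Y|\ge n^{3/5}\big)\le\exp(-n^{8/15+o(1)}).$$

This is smaller than the probability found in Step 1, so $E\log Y\ge-n^{3/5}-\log2$. Consequently $Y\ge\exp(-3n^{3/5})$ w.h.p.

*Step 3: the determinant.* Fix $\beta\in D$ and reweight the law of $X$ by $W(\beta)$. The rows remain independent. On the hyperplane $\{v:v'\Sigma\beta=0\}$, the variables $x_i'v$ keep their Gaussian law and are independent of $\eta$.

Each event $|\eta_i|\le1$ has probability at least $b/r$, and $n/r\gg p$. So at least $4p$ of these events occur, except with probability $e^{-bp}$. Apply (F1) to the first $4p$ such rows. Except with probability $Ce^{-bp}$, we get $v'M(\beta)v\ge bp\|v\|^2$ on the hyperplane. Since also $M(\beta)\succeq\lambda I_p$, the Courant–Fischer theorem then gives

$$|M(\beta)|\ge\lambda(bp)^{p-1}.\tag{A.5}$$

Under the original law, the part of $Y$ coming from points that violate (A.5) therefore has expectation at most $Ce^{-bp}$. As $p\gg n^{3/5}$, this part is at most $Y/2$ w.h.p.

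Finally, $\operatorname{vol}D\ge(br/\sqrt p)^p$. Restricting the integral (2.1) to the points of $D$ that satisfy (A.5) gives, w.h.p.,

$$\log Z\ge p\log r-\frac{(1+o(1))An}{(1-\delta)r}-(1+\delta)^2\tau r^2-Cp.$$

Taking $\delta$ small proves the lemma. ∎

### A.5 Proof of Theorem 1(i) and (iii)

Here $p=O(p^*)=o(n^{2/3})$. Choose $\delta=\delta_n$ with $\sqrt{p/n}\ll\delta\ll n^{-1/6}$, and put $B=\{\|\beta\|\le\delta\}$ and $Z_B=\int_Bf$.

W.h.p. the precision matrix of $\pi_g$ lies between $bnI_p$ and $CnI_p$, so $\pi_g(B)\to1$. By Lemma 3, $u$ has Lipschitz constant $o(\sqrt n)$ on $B$, and there

$$|u|\le Cn^{2/3}\delta^2=o(n\delta^2).\tag{A.6}$$

By (F3), the total variation distance between the two priors conditioned on $B$ tends to zero. By (A.6) and Lemma 2,

$$\log Z_B=o_P(n\delta^2)=o_P(H_n),\qquad\int_{\delta<\|\beta\|\le1}f=o_P(Z_B).\tag{A.7}$$

Now consider $\|\beta\|>1$. If $\|\beta\|_\Sigma\le n^{1/4}$, then $(n-p)a(\|\beta\|_\Sigma)\ge bn^{3/4}\gg H_n$. Otherwise put $z_1=\|\beta\|_\Sigma/r_n$ and $z_2=\|\beta\|/r_n$. By (A.1), uniformly in such $\beta$,

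$$(n-p)a(\|\beta\|_\Sigma)+\theta\tau\|\beta\|^2\ge(\theta-o(1))\,H_n\,\frac{2/z_1+z_2^2}3.\tag{A.8}$$

On $0<z_1\le z_2$, the last fraction has minimum $1$, attained at $(1,1)$. Outside any neighborhood of that point it exceeds $1$ by a fixed amount. Since $\theta$ can be taken arbitrarily close to $1$, Lemma 1 gives

$$\int_{\|\beta\|>1}f\le N\exp\{-(1-o_P(1))H_n\}.\tag{A.9}$$

If $p\le(1-\epsilon)p^*$, then (A.2) and the monotonicity of $N$ in $p$ show that (A.9) is at most $e^{-\epsilon H_n/2}$ w.h.p. With (A.7), this gives $\pi_{IMR}(B)\to1$ and proves (i).

If $p/p^*\to\alpha$, then (A.2), (A.7) and (A.9) give

$$o_P(H_n)\le\log Z\le\{(\alpha-1)_++o_P(1)\}H_n.$$

For $\alpha>1$, Lemma 4 applies with $r=r_n$, because $An/r_n=2H_n/3$ and $p\log r_n\sim\alpha H_n$. It gives the matching lower bound.

Still with $\alpha>1$, the unit ball has negligible prior mass by (A.7). By (A.8) and Lemma 1, the remaining points with $(z_1,z_2)$ outside a fixed neighborhood of $(1,1)$ contribute at most $\exp\{(\alpha-1-b)H_n\}$ w.h.p., which is negligible relative to $Z$. This proves (iii). ∎

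Corollary 1.1 follows because $\beta'(I_p-\Sigma)\beta/r_n^2\to0$.

### A.6 Proof of Theorem 3 and Theorem 1(ii)

By passing to subsequences we may assume $p/n\to\kappa\in[0,\infty]$. Theorem 2(ii), (A.4) and Markov's inequality give the following principle:

$$E_{\mathbb Q}\big[1_{\mathcal A}e^{-R_S}\big]=o(e^{-\Delta_n})\quad\Longrightarrow\quad\pi_{IMR}(\mathcal A)\to0.\tag{A.10}$$

Under $\mathbb Q$, the size $|S|$ is Binomial$(n,\kappa_0)$ conditioned to be at most $p$. By Stirling's formula, $|S|/n$ lies within any fixed distance of $\bar\kappa$ except with probability $e^{-bn}$. Since $\Delta_n=o(n)$, events of such probability can be ignored in (A.10).

*Step 1: for some fixed $\delta>0$, $\pi_{IMR}(\|\beta\|\le\delta)\to0$.*

Suppose $\kappa=0$. By Lemma 2 with $r=0$, it suffices to show that $(\log Z)/p\to\infty$. Along a further subsequence, one of three cases holds.

- $p/p^*\to\alpha\in(1,\infty)$. Use Theorem 1(iii).
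- $p/p^*\to\infty$ and $p\le\Delta_n$. Take $r=\min\{r_n,\,n/(p\sqrt{\log n})\}$. Then $p=o(n/r)$ and $An/r+\tau r^2=o(p\log n)$, so Lemma 4 gives $\log Z\ge\frac14p\log n$ w.h.p.
- $p>\Delta_n$. Theorem 2 gives $\log Z\ge p\log(n/p)-Cp$ w.h.p.

Suppose $0<\kappa<\infty$. Then $\mathbb Q(\|\eta_S\|^2\le bn)\le e^{-bn}$, so (A.10) gives $\|X\beta\|^2>bn$ w.h.p. under the IMR prior. Since $\|X\|\le C\sqrt n$ w.h.p., the claim follows.

Suppose $\kappa=\infty$. Then the $\chi^2$ law of $2\tau\|P_S\beta\|^2$ gives $\mathbb Q(\|\beta\|\le1)\le e^{-bn}$, and (A.10) applies.

*Step 2: the radius.* Put $r_-=n^{1/3}\log^{-4}n$ and $\mathcal A=\{\delta\le\|\beta\|\le r_-\}$. On $\mathcal A$ we have $a(\|\beta\|_\Sigma)\ge b/r_-$. Also $n-|S|\ge bn$ except with probability $e^{-bn}$. Integrating out the rows outside $S$ gives

$$E_{\mathbb Q}\big[1_{\mathcal A}e^{-R_S}\big]\le e^{-bn}+e^{-bn/r_-}=o(e^{-\Delta_n}).$$

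With Step 1, this shows that $\|\beta\|>r_-$ w.h.p., for every $\kappa$.

If $p\le(\kappa_0-\epsilon)n$, Lemma 1 bounds the expected integral of $f$ over $\|\beta\|\ge n^{1/3}\log^2n$ by $CN\exp(-bn^{2/3}\log^4n)$. Together with Theorem 2(ii), this proves part (i).

For part (ii), the event $R_S>2\Delta_n$ contributes at most $e^{-2\Delta_n}$ in (A.10). On its complement,

$$\frac\lambda{c_0}\|\beta\|^2=2\tau\|P_S\beta\|^2+O(\Delta_n).$$

The first term is $\chi^2_{p-|S|}$. Its ratio to $p-\kappa_0n$ lies within any fixed distance of $1$ except with probability $e^{-bn}$. Now apply (A.10).

*Step 3: the success probabilities.* Fix a continuous function $\varphi$ on $[0,1]$. Under $\mathbb Q$, the variables $\varphi(F(\eta_i))$, $i\in S$, are independent with mean $\int\varphi\,d\nu$. Given $(S,X_S,\beta)$ with $\|\beta\|>r_-$, the remaining ones are independent, and their mean tends uniformly to $\{\varphi(0)+\varphi(1)\}/2$.

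Consider the event that $\|\beta\|>r_-$ and $n^{-1}\sum_i\varphi(F(\eta_i))$ differs from its asserted limit by more than a fixed amount. By Hoeffding's inequality, its $\mathbb Q$-probability is at most $e^{-bn}$. Step 2 and (A.10) now prove part (iii).

*Step 4: Theorem 1(ii).* Let $\mathcal A_K$ be the event that more than $(1-\kappa_0)n/2$ of the $|\eta_i|$ exceed $K$. By part (iii), $\pi_{IMR}(\mathcal A_K)\to1$ for each fixed $K$. Under $\pi_g$, for every $X$,

$$E\|\eta\|^2=c_0\operatorname{tr}\big[X\{w(0)X'X+\lambda I_p\}^{-1}X'\big]\le\frac{c_0n}{w(0)}.$$

Hence $\pi_g(\mathcal A_K)\le C/K^2$. Let $K\to\infty$. ∎

### A.7 Proof of Theorem 4

Let $\ell(\beta)=\sum_i\log\{2F((2y_i-1)\eta_i)\}$ be the log likelihood ratio against $\beta=0$. For both links, $0<-(\log F)''\le1$. So $\ell$ is concave, and w.h.p.

$$U'\beta-Cn\|\beta\|^2\le\ell(\beta)\le U'\beta,\qquad U=\nabla\ell(0)=4F'(0)\sum_i(y_i-\tfrac12)x_i.\tag{A.11}$$

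Gaussian integration by parts gives $EU=4F'(0)\,nE\{F'(x_1'\beta^*)\}\Sigma\beta^*$, whose norm is of exact order $n\|\beta^*\|$. Also $E\|U-EU\|^2\le Cnp$. We can therefore choose the radius $\delta\ll n^{-1/6}$ of the ball $B$ in Section A.5 so that $\delta\gg\sqrt{p/n}+\|\beta^*\|$, and then $\|U\|=o_P(n\delta)$.

By Lemma 3, w.h.p. $-\nabla^2\ell\succeq bnI_p$ on $B$. Thus $\ell\le-bn\delta^2$ on the boundary of $B$, and concavity gives $\ell(\beta)\le-bn\delta\|\beta\|$ outside $B$. Using Lemma 2 and $Z\le N$, we get

$$\int_{B^c}e^\ell\pi_g\le e^{-bn\delta^2},\qquad\int_{B^c}e^\ell f\le O_P(C^p)\,e^{-bn\delta^2}+Ne^{-bn\delta}.$$

Here $p=o(n\delta^2)$ and $\log N=O(n^{2/3})=o(n\delta)$, so both integrals are at most $e^{-bn\delta^2}$ w.h.p.

On $B$, the lower bound in (A.11), Jensen's inequality and the symmetry of $\pi_g$ give $\int_Be^\ell\pi_g\ge e^{-Cp}$. By (A.6), $\int_Be^\ell f\ge\exp\{-o(n\delta^2)\}$. Both posteriors therefore concentrate on $B$.

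On $B$, the negative log density of the g-posterior has Hessian at least $bnI_p$, and the IMR posterior is its tilt by $e^u$. So (F3) gives the total variation statement. Moreover $|u|\le Cn^{2/3}\delta^2=o(n^{1/3})$ on $B$, whence

$$Z\cdot\mathrm{BF}_{IMR}=\int e^\ell f=\mathrm{BF}_g\,\exp\{o_P(n^{1/3})\}.$$

Finally, integrating (A.11) against $\pi_g$ gives, w.h.p.,

$$b\|U\|^2/n-Cp\le\log\mathrm{BF}_g\le C\|U\|^2/n.$$

If $\|\beta^*\|\gg\sqrt{p/n}$, then $\|U\|^2/n$ is of exact order $n\|\beta^*\|^2$, which is much larger than $p$ and is $o(H_n)$. Hence $\mathrm{BF}_g\to\infty$. For $\alpha>1$, Theorem 1(iii) gives $\log\mathrm{BF}_{IMR}=-(\alpha-1+o_P(1))H_n\to-\infty$. ∎
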